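# Saturation of smoothness in high-dimensional nonparametric logistic regression with applications to average derivative estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average derivative $\beta=\mathbb E\nabla\mu(X)$ of a regression function $\mu$ is a classical tool for dimension reduction. Lambert-Lacroix and Peyre estimate it by local likelihood with polynomials of degree $q$. They prove consistency for a fixed number $p$ of covariates and apply the method to data with very large $p$. We determine what any estimator can achieve under their conditions when $p$ grows with the sample size $n$.

The response is binary, and the covariates have an unknown density on $[0,1]^p$, bounded away from zero and infinity. The directional derivatives of the log-density and of the logit are bounded independently of $p$, up to orders $r\ge1$ and $s\ge2$ respectively. As in their consistency proof, no single-index structure is used.

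Let $p\ge(\log n)^{1+a}$ for some $a>0$, and put $\rho=\min(1,\log p/\log n)$. The minimax $L^2$ error is of order $\rho^{1/2}$ for $\mu$ and of order $1$ for $\nabla\mu$. If $r\ge2$, the minimax error for $\beta$ is of order $\rho$. More smoothness does not change these orders, even for infinitely differentiable functions in a Gevrey ball. For $r=1$ and fixed $s=q+2$, which is the setting of Lambert-Lacroix and Peyre, the boundary of the cube slows the rate for $\beta$ to exactly $\rho^{1-1/(2q+4)}$.

**Keywords:** Average derivative; Curse of dimensionality; Dimension reduction; Local likelihood; Minimax lower bounds; Nonparametric logistic regression.

## 1 Introduction

Gene expression studies record thousands of covariates for each biological sample. Before the samples are classified, these covariates are often replaced by a few linear combinations. The average gradient $\beta$ of the class probability is a natural choice of direction. It is defined without any parametric model, and in a single-index model it is proportional to the index.

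Härdle and Stoker [6] estimated $\beta$ by kernel smoothing. Hristache *et al.* [8] showed how a single-index structure can be used to improve such estimates iteratively. For categorical responses, Lambert-Lacroix and Peyre [10] introduced the procedure GSIM, which averages gradients fitted by local likelihood. Ahmad *et al.* [1] study a penalized nearest-neighbour estimator of these gradients. When the covariate density does not vanish on the boundary of its support, $\beta$ contains a surface integral. Its effect in fixed dimension is described by Yu [16], and minimax rates for such integrals are given by Chen and Gao [3].

Theorem 1 of [10] states that GSIM is consistent for fixed $p$, when the linear predictor has $q+2$ derivatives and the density has one. Its authors observe that their argument would need a degree $q>p/2$ to give the rate $\sqrt n$, and they then turn to data with very large $p$. This raises two questions. How far in $p$ can the theorem be extended? And how much is gained there by a larger $q$?

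In fixed dimension each further derivative improves the rate of regression (Stone [14]). In growing dimension, rates are known under sparsity (Yang and Tokdar [15]) and for density estimation in slowly growing dimension (McDonald [11]). Hinrichs *et al.* [7] study the curse of dimensionality for deterministic integration of functions with bounded directional derivatives.

The closest result we know is due to Bizeul and Klartag [2]. Consider Lipschitz regression with Gaussian noise, under a Gaussian design or the uniform design on a cube. They prove that the minimax squared error is of order $\log p/\log n$ when $p^5\le n\le e^{c\sqrt p\log p}$. Their lower bound concerns the whole Lipschitz class, so it leaves room for faster rates under higher smoothness.

We show that, on the cube and with binary responses, there are no such faster rates. The order $\log p/\log n$ persists on a Gevrey ball of infinitely differentiable functions, and in the wider range $n\le\exp(p^{1/(1+a)})$. In this range the gradient cannot be estimated with vanishing risk at all. Its average can be, as long as $\log p=o(\log n)$, and we find the exact rate. That rate stops improving once the density and the regression function have two derivatives. When the density has only one, as in [10], a boundary layer produces the exponent $1-1/(2q+4)$.

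Section 2 sets out the model. Section 3 gives the estimator and the theorems, and compares them with [10]. Section 4 constructs the least favourable examples. The proofs of the theorems are in Section 5.

## 2 Model and Notations

### 2.1 Notations

Let $S=[0,1]^p$. The Euclidean norm is $|\cdot|$. Integrals without a stated measure, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure and to $L^2$ of the cube. We write $\partial_v$ for the derivative in the direction $v$, and

$$[w]_j=\sup_{x\in S}\ \sup_{|v|=1}|\partial_v^jw(x)|.$$

By Banach's theorem on symmetric multilinear forms, the inner supremum also bounds all mixed derivatives of order $j$ at $x$ in unit directions. The restriction of $w$ to the slice $x_i=y$ is $w^{i,y}$, a function of $p-1$ variables.

The letters $c,C$ denote positive constants that do not depend on $n$ or $p$. Throughout,

$$\rho=\min\left(1,\frac{\log p}{\log n}\right).$$

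### 2.2 Nonparametric logistic regression

We observe $n$ independent copies of $(X,Y)\in S\times\{0,1\}$. The law $P$ is described by the density $f$ of $X$ and by

$$\mu(x)=P(Y=1\mid X=x),\qquad \eta=\log\frac{\mu}{1-\mu}.$$

The average derivative is $\beta=\int f\,\nabla\mu$. For a family $\mathcal P$ of laws we put

$$\mathcal R(\beta)=\inf_{\hat\beta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\beta-\beta|.$$

The risks $\mathcal R(\mu)$ and $\mathcal R(\nabla\mu)$ are defined in the same way, with the $L^2$ norm (not squared) as loss.

### 2.3 Interaction order

Let $E_i$ be integration in $x_i$. The Hoeffding decomposition is given by the orthogonal projections

$$\Pi_j=\sum_{\#J=j}\ \prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i,\qquad 0\le j\le p.$$

We write $\Pi_{\le j}$, $\Pi_{>j}$, and so on, for their sums. A function has *order at most $j$* if it lies in the range of $\Pi_{\le j}$. Equivalently, it is a sum of functions of at most $j$ coordinates each.

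The identity behind the Efron–Stein inequality [5] and the Poincaré inequality on $[0,1]$ give

$$\mathcal E(u):=\sum_j j\|\Pi_ju\|^2=\sum_i\|u-E_iu\|^2\le\|\nabla u\|^2. \tag{1}$$

The $\Pi_j$ are diagonal in the orthonormal basis formed from the products $\prod_i\cos(\pi l_ix_i)$. In this basis $\|\nabla u\|^2=\pi^2\sum_l|l|^2u_l^2$, so these projections and their sums do not increase $\|\nabla u\|$.

## 3 Estimation method and minimax rates

### 3.1 Asymptotic view

The estimator matches the interactions of low order. As in [2], the cut is placed at an order proportional to $\log n/\log p$.

Let $k$ be the largest multiple of $4$ such that $p^{12k}\le n$. Divide $[0,1]$ into $M=p^4$ equal intervals, and let $\varphi_0=1,\varphi_1,\dots,\varphi_{M-1}$ be an orthonormal basis of the corresponding step functions. For a multi-index $l$ put $\varphi_l(x)=\prod_i\varphi_{l_i}(x_i)$. Let $\Lambda$ be the set of $l$ with at most $k$ nonzero entries.

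**Algorithm 1**

**Step A.** *Compute the empirical version $\hat\theta$ of the vector*
$$\theta(P)=\big(\mathbb E_P\varphi_l(X),\ \mathbb E_PY\varphi_l(X)\big)_{l\in\Lambda}.$$

**Step B.** *Choose $\hat P\in\mathcal P$ such that $|\theta(\hat P)-\hat\theta|$ is within $p^{-3k}$ of its infimum over $\mathcal P$. Return the regression function $\hat\mu$ and the average derivative $\hat\beta$ of $\hat P$.*

Searching a countable subfamily with dense image under $\theta$ makes this choice measurable. The algorithm serves to establish the rates, and we make no claim about its computational cost.

Fix $L>0$ and $a>0$. For $1\le r\le\infty$ and $2\le s\le\infty$, let $\mathcal P_{r,s}$ be the family defined by the first two conditions below.

**Conditions**

1. $f$ is of class $C^r$ on $S$, and $[\log f]_j\le L(j!)^3$ for all integers $0\le j\le r$.
2. $\eta$ is of class $C^s$ on $S$, and $[\eta]_j\le L(j!)^3$ for all integers $0\le j\le s$.
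3. $p\ge(\log n)^{1+a}$.

With $r=1$ and $s=q+2$, Conditions 1 and 2 are a uniform version of Conditions 1–5 of [10] for the logistic model on the cube. Uniformity in $p$ requires a choice of norm. We use directional derivatives because a single-index function $\tilde\eta(v^Tx)$ with $|v|=1$ then inherits the bounds of $\tilde\eta$ in every dimension.

For fixed finite $r$ and $s$, the factorials only affect constants. They are included so that the smoothness may grow with $p$, or be infinite.

**Theorem 1** (*Saturation*). *There are $c,C,n_0$, depending only on $L$ and $a$, with the following property. Let $n\ge n_0$ and assume Condition 3. Then, over $\mathcal P_{r,s}$, for all $1\le r\le\infty$ and $2\le s\le\infty$:*

1. $c\rho^{1/2}\le\mathcal R(\mu)\le C\rho^{1/2}$;
2. $c\le\mathcal R(\nabla\mu)\le C$;
3. $c\rho\le\mathcal R(\beta)\le C\rho$, *provided that $r\ge2$.*

*The lower bounds in parts 1 and 2 hold even if $X$ is known to be uniform.*

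**Theorem 2** (*Density with one derivative*). *Let $2\le s<\infty$. There are $c,C,n_0$, depending only on $L$, $a$ and $s$, such that for $n\ge n_0$, under Condition 3 and over $\mathcal P_{1,s}$,*

$$c\,\rho^{\,1-\frac1{2s}}\le\mathcal R(\beta)\le C\,\rho^{\,1-\frac1{2s}}.$$

The proofs are in Section 5. The upper bounds for $\mu$ and $\beta$ are attained by Algorithm 1 and require only $p\ge\log n$.

### 3.2 The largest admissible dimension

**Corollary 1.** *For any $r\ge1$, $s\ge2$ and any sequence $p=p_n$, the risk $\mathcal R(\beta)$ over $\mathcal P_{r,s}$ tends to zero if and only if $\log p=o(\log n)$.*

**Proof.** Suppose that $p\ge n^c$ along a subsequence. Theorem 1, applied to $\mathcal P_{\infty,\infty}\subset\mathcal P_{r,s}$, then bounds the risk away from zero.

For the converse, use the upper bound for $\mathcal P_{1,2}\supset\mathcal P_{r,s}$. If $p<\log n$, first append independent uniform covariates until there are $\lceil\log n\rceil$. ∎

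The logarithmic rate for $\beta$ is caused by not knowing $f$. To see this, put $w=\mu f$ and integrate by parts:

$$\beta_i=\int w^{i,1}-\int w^{i,0}-\mathbb E[Y\partial_i\log f(X)].$$

Estimate each face integral by $1/h$ times the empirical mean of $Y\,1\{X\text{ is within }h\text{ of the face}\}$. The squared bias is at most $h\|\partial_iw\|^2$, and the variance is at most $C/(nh)$. If $f$ is known, the last term is estimated by a sample mean. For $p\le n$, the choice $h=\sqrt{p/n}$ then gives an error of at most $C(p/n)^{1/4}$.

### 3.3 Comparison with GSIM

Under Condition 3 and the smoothness assumed in [10], the best possible error is of order $\rho^{5/6}$ for $q=1$ and $\rho^{7/8}$ for $q=2$. Under Conditions 1 and 2, no amount of smoothness brings it below order $\rho$, even if $q>p/2$.

The proof in [10] deduces consistency of $\hat\beta$ from consistency of the fitted gradients. By part 2 of Theorem 1, this route is closed under Condition 3, whichever gradient estimator is used. Small windows also fail. Two observations are within $1/4$ of each other in every coordinate with probability at most $e^L2^{-p}$. So, with probability tending to one, every such window around a sample point contains that point alone. Nevertheless $\beta$ remains estimable up to $p=n^{o(1)}$.

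These are limits on the consistency theorem of [10] in the generality in which it is proved: neither its listed conditions nor its proof use the index structure. Our least favourable laws are not single-index models. The lower bounds therefore do not cover estimators that are required to work only in that submodel. We also do not address rates for fixed $p$.

## 4 Least favourable examples

In this section and in Sections 5.1 and 5.2, the cube is translated to $[-\frac12,\frac12]^p$. Limits are taken as $n\to\infty$, uniformly under Condition 3.

Put $d=\lfloor p/2\rfloor$. Let $y$ denote the first $d$ coordinates of $x$, and $z$ the next $d$. Let

$$m=\left\lceil 12\Big(1+\frac1a\Big)\frac{\log n}{\log p}\right\rceil,$$

which is of order $1/\rho$. For large $n$ we have $m\le\log n\le p^{1/(1+a)}$, and so $4m/d\le p^{-a/(2+2a)}$. Hence, for any fixed $c>0$ and large $n$,

$$m\log(2m)=o(d),\qquad (4m/d)^m\le n^{-6},\qquad e^{-cd}\le n^{-6}. \tag{2}$$

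Call $w$ *$\omega$-smooth* if $[w]_j\le C^{j+1}(j!)^2\omega^j$ for all $j\ge0$, with an absolute constant $C$. Fix a nonincreasing function $\chi$ of Gevrey class $2$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

### 4.1 A smooth interaction of high order

Let $\xi$ be an array of independent standard normal variables. Define

$$F(\zeta)=\sum_{i_1,\dots,i_m\le d}\xi_{i_1\dots i_m}\zeta_{i_1}\cdots\zeta_{i_m},\qquad \Gamma(y)=F(y/|y|),\qquad g=\Gamma/\sqrt m.$$

The field $\Gamma$ is the spherical pure spin model [4]. Its covariance is $(y^Ty'/|y||y'|)^m$.

Typically $g$ has size $m^{-1/2}$ and its gradient has length of order one. Its higher derivatives are spread over so many directions that each directional derivative is small. This is the cause of saturation. We remove the atypical points with the cutoff

$$\Theta(y)=\chi\big(9-112|y|^2/d\big)\,\chi\big(|\nabla g(y)|^2/32\big).$$

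The first factor is $0$ for $|y|^2\le d/16$ and $1$ for $|y|^2\ge d/14$.

### 4.2 A boundary layer

For $m^{-1/2}\le t\le1$ and an absolute constant $A$, put

$$\psi(u)=\frac1{2\sqrt t}\left[\chi\Big(\frac{2-4u}{t}\Big)-\chi\Big(\frac{2+4u}{t}\Big)\right],\qquad \Psi(z)=\frac1{\sqrt d}\sum_{i\le d}\psi(z_i),$$

$$W=\chi\big(t^2|\nabla\Psi|^2/A\big)\sin\Psi.$$

Only the coordinates within $t/2$ of an endpoint contribute to $\Psi$.

**Lemma 1.** *For large $n$ the following hold.*

*(a) There is an event $\mathcal G$ of probability $1-o(1)$ on which $\Theta$ and $\Theta\sin g$ are $1$-smooth and $\{\Theta\ne1\}$ has volume at most $n^{-2}$.*

*(b) For a suitable $A$, the function $W$ is odd and $t^{-1}$-smooth. Moreover $\int\partial_vW\ge1/(2\sqrt t)$ for $v=d^{-1/2}(1,\dots,1)$.*

### 4.3 The laws

Let $Z$ be standard normal, and set

$$\sigma=\mathbb E\Big[t\sin\frac{Z}{t\sqrt m}\,\sin\frac Z{\sqrt m}\Big]=t\,e^{-(1+t^{-2})/(2m)}\sinh\frac1{tm}.$$

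The first expression gives $\sigma\le1/m$, and the second gives $\sigma\ge1/(em)$. For a constant $0<\kappa\le1/10$, define $P_\xi$ by

$$\begin{aligned}
f_\xi(x)&=1+\kappa\,\Theta(y)\,t\sin\big(g(y)/t\big)\,W(z),\\
\mu_\xi(x)&=\tfrac12+\kappa\,\Theta(y)\sin g(y)-\kappa^2\sigma W(z).
\end{aligned} \tag{3}$$

Since $W$ is odd, $f_\xi$ is a density. Let $P_0$ be the law with $f=1$ and $\mu=\frac12$.

The last term of $\mu_\xi$ moves the average derivative. Its effect on the data is cancelled by the correlation between the two random terms. Correlated perturbations of this kind are used in fixed dimension by Robins *et al.* [12].

**Lemma 2.** *Let $\mathbb M$ be the mixture of the laws $P_\xi^n$, with $\xi$ conditioned on $\mathcal G$. The total variation distance between $\mathbb M$ and $P_0^n$ tends to zero. This remains true if $W$ is replaced by $0$ in (3).*

## 5 Appendix

We first prove Lemmas 1 and 2 and deduce the lower bounds. A third lemma then gives the upper bounds.

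### 5.1 Proof of Lemmas 1 and 2

In one variable, bounds of the form $C^{j+1}(j!)^2$ on the derivatives at a point are preserved by products and by composition with a fixed function of Gevrey class $2$. This follows from the formulas of Leibniz and Faà di Bruno; see [13] for background on these classes. By restriction to lines, the same holds for $\omega$-smoothness, with constants independent of the dimension.

We use this in the following form.

*Cutoff rule.* Suppose that $|\partial_v^jh|\le C^{j+1}(j!)^2\omega^j$ on some set, for all unit $v$ and all $j\ge2$. Then $\chi(|\nabla h|^2/(A\omega^2))$ and its product with $\sin h$ satisfy the $\omega$-smoothness bounds on that set.

Indeed, on the support of the cutoff we have $|\nabla h|\le\sqrt{2A}\,\omega$. There, the vector $\nabla h/\omega$ satisfies the required bounds at every order $j\ge0$, and $h$ satisfies them at every order $j\ge1$. Outside the support all derivatives vanish.

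**Proof of Lemma 1(a).** Let $F^*$ be the supremum of $|F|$ over the unit ball of $\mathbb C^d$. We bound it by the Kahane–Salem–Zygmund argument [9].

By homogeneity and Cauchy's estimate with radius $1/m$, the polynomial $F$ is $emF^*$-Lipschitz on the ball. So $F^*$ is at most twice the maximum of $|F|$ over a $1/(2em)$-net, which can be chosen with at most $(12m)^{2d}$ points. At each point, the real and imaginary parts of $F$ are centred normal variables with variance at most one. Thus, with probability at least $1-e^{-d}$,

$$F^*\le C\sqrt{d\log(2m)}. \tag{4}$$

Let $|y|\ge\sqrt d/4$ and $|v|=1$. Write $v=v_1e_1+v_2e_2$, where $e_1=y/|y|$ and $e_2$ is a unit vector orthogonal to $e_1$. For small real $\lambda$,

$$\Gamma(y+\lambda v)=F(e_1\cos\vartheta+e_2\sin\vartheta),\qquad \vartheta=\arctan\frac{\lambda v_2}{|y|+\lambda v_1}.$$

The right side is holomorphic for complex $|\lambda|\le|y|/(4\sqrt m)$, and $|\vartheta|\le m^{-1/2}$ there. The argument of $F$ has squared norm $\cosh(2\,\mathrm{Im}\,\vartheta)\le e^{2/m}$. So the right side is bounded by $eF^*$, and Cauchy's estimate gives

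$$|\partial_v^jg(y)|\le\frac{eF^*}{\sqrt m}\,j!\,\big(16\sqrt{m/d}\big)^j.$$

By (2) and (4), for all $j\ge2$ this is at most $Cj!\sqrt{m\log(2m)/d}\le j!$. The cutoff rule therefore applies on $\{|y|\ge\sqrt d/4\}$. The first factor of $\Theta$ is $1$-smooth and supported in that set, which proves the smoothness claims.

For fixed $y\ne0$, differentiation of the covariance shows that

$$|\nabla g(y)|^2\ \text{ has the law of }\ Q/|y|^2, \tag{5}$$

where $Q$ is chi-square with $d-1$ degrees of freedom. We have $P(Q>2d)\le e^{-cd}$. Since $\int|y|^2=d/12$, Hoeffding's inequality shows that $\{|y|^2<d/14\}$ has volume at most $e^{-cd}$. Hence

$$\mathbb E\,\mathrm{vol}\{\Theta\ne1\}\le2n^{-6}. \tag{6}$$

Markov's inequality completes the proof.

**Proof of Lemma 1(b).** The function $\psi$ is odd, and so is $W$. Also $\psi$ is supported on a set of length at most $t$, and

$$\int\psi^2\le\tfrac14,\qquad\int\psi'=t^{-1/2},\qquad|\psi^{(j)}|\le C^{j+1}(j!)^2t^{-j-1/2}.$$

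By (2), $dt^2\to\infty$. For $j\ge2$ we have $[\Psi]_j\le d^{-1/2}\sup|\psi^{(j)}|$. The cutoff rule thus applies with $\omega=1/t$.

Take $z$ uniform. The variable $t^2|\nabla\Psi|^2=d^{-1}\sum_it^2\psi'(z_i)^2$ has bounded mean, and variance at most $C/(dt)$. Choose $A$ to be twice a bound for the mean. Then $\nabla W=\cos\Psi\,\nabla\Psi$ outside a set of volume at most $C/(dt)$. This set contributes at most $C/(dt^2)=o(1)$ to $\int\partial_vW$.

Finally, $\partial_v\Psi=d^{-1}\sum_i\psi'(z_i)$ has mean $t^{-1/2}$, and variance at most $C/(dt^2)$. Therefore

$$\int\partial_vW=t^{-1/2}\Big(\int\cos\Psi+o(1)\Big).$$

Since $\int\cos\Psi\ge1-\frac12\int\Psi^2\ge\frac78$, the claim follows. ∎

**Proof of Lemma 2.** On $\mathcal G$, replacing $\Theta$ by $1$ in (3) changes $P_\xi^n$ by at most $C/n$ in total variation. Removing the conditioning on $\mathcal G$ changes the mixture by $o(1)$. We make both changes.

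Put $\varepsilon=2Y-1$. The density of one observation with respect to $P_0$ is now $\ell(z,\varepsilon,\Gamma(y))$, where

$$\ell(z,\varepsilon,u)=\Big[1+\kappa t\sin\Big(\frac u{t\sqrt m}\Big)W(z)\Big]\Big[1+2\varepsilon\Big(\kappa\sin\frac u{\sqrt m}-\kappa^2\sigma W(z)\Big)\Big].$$

We have $0<\ell\le2$. By the definition of $\sigma$,

$$\mathbb E\,\ell(z,\varepsilon,Z)=1\quad\text{for all }z,\varepsilon. \tag{7}$$

Let $U=(\Gamma(y_i))_{i\le n}$, where $i$ now indexes the observations. Let $\Sigma$ be the covariance matrix of the field at these points. The joint law of the data and $U$ is

$$\mathbb A=P_0^n(dx,d\varepsilon)\;N(0,\Sigma)(du)\prod_{i\le n}\ell(z_i,\varepsilon_i,u_i).$$

Define $\mathbb B$ in the same way, with the identity matrix in place of $\Sigma$. By (7), $\mathbb B$ is a probability measure under which the data have law $P_0^n$. Also $\mathbb E_{\mathbb B}|U|^2\le2n$.

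For uniform $y$ and a unit vector $v$, comparison with the moments of $N(0,\frac14)$ gives
$$\mathbb E(v^Ty)^{2m}\le4^{-m}(2m-1)!!\le(m/4)^m.$$
Separating the event $|y_1|^2<d/16$ and using (2), we obtain

$$\mathbb E_{\mathbb B}\Sigma_{12}^2\le e^{-cd}+(4m/d)^m\le2n^{-6}.$$

So with $\mathbb B$-probability $1-o(1)$, we have $|U|^2\le n^{5/4}$ and the Frobenius norm of $\Sigma-I$ is at most $n^{-3/2}$. On this event,

$$\log\frac{d\mathbb A}{d\mathbb B}=-\tfrac12\log\det\Sigma-\tfrac12U^T(\Sigma^{-1}-I)U=O(n^{-1/4}).$$

Thus the total variation distance between $\mathbb A$ and $\mathbb B$ tends to zero, and so does the distance between their marginals. The argument is unchanged if $W=0$. ∎

### 5.2 Proof of the lower bounds

**Membership in the classes.** Let $\xi\in\mathcal G$, and first take $t=1$. By Lemma 1, each of $f_\xi-1$ and $\mu_\xi-\frac12$ is $\kappa$ times a $1$-smooth function. The same then holds for $\log f_\xi$ and $\eta_\xi$. Since $\sup_jC^{j+1}/j!<\infty$, we have $P_\xi\in\mathcal P_{\infty,\infty}$ when $\kappa$ is small in terms of $L$. This also holds with $W=0$.

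Next take $t=m^{-1/s}$, which is allowed because $s\ge2$. Then

$$[f_\xi]_1\le\kappa\big(t[\Theta]_1+\sup\Theta|\nabla g|+t[W]_1\big)\le C\kappa.$$

Moreover $[\sigma W]_j\le Cm^{-1}t^{-j}\le C$ for $j\le s$. So $P_\xi\in\mathcal P_{1,s}$ when $\kappa$ is small in terms of $L$ and $s$.

**Reduction to separation.** Let $T(P)$ be one of the three targets. Suppose that, given $\mathcal G$, the distance from $T(P_\xi)$ to $T(P_0)$ is at least $2\epsilon$ with probability at least $c_0$.

For an estimator $\hat T$, consider the event that it lies at distance at least $\epsilon$ from $T(P_0)$. If this event has $P_0^n$-probability at least $c_0/2$, the risk at $P_0$ is at least $c_0\epsilon/2$. Otherwise its $\mathbb M$-probability is at most $c_0/2+o(1)$, by Lemma 2. In that case $\hat T$ is at distance at least $\epsilon$ from $T(P_\xi)$ with joint probability at least $c_0/2-o(1)$. In both cases the maximal risk is at least $c_0\epsilon/3$ for large $n$.

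**The average derivative.** We have $\beta(P_0)=0$. Let $v$ be the direction of Lemma 1(b) in the coordinates $z$. Since $W\partial_vW$ is odd,

$$v^T\beta(P_\xi)=-\kappa^2\sigma\int f_\xi\,\partial_vW=-\kappa^2\sigma\int\partial_vW.$$

Hence $|\beta(P_\xi)|\ge\kappa^2/(2em\sqrt t)$. The choice $t=1$ gives the lower bound in part 3 of Theorem 1. The choice $t=m^{-1/s}$ gives the lower bound in Theorem 2.

**The regression function and its gradient.** Take $W=0$, so that $X$ is uniform. Put

$$J_0=m\int\Theta^2\sin^2g,\qquad J_1=\int_{\{\Theta=1\}}|\nabla g|^2\cos^2g.$$

Then $\|\mu_\xi-\frac12\|^2=\kappa^2J_0/m$. Since $\nabla\Theta=0$ wherever $\Theta=1$, we also have $\|\nabla\mu_\xi\|^2\ge\kappa^2J_1$.

By (6) and the lower bound on $\sigma$ at $t=1$, we have $\mathbb EJ_0\ge1/e-o(1)$. Also $\mathbb EJ_0^2\le\mathbb EZ^4=3$.

For $J_1$, note that $J_1\le64$. By (5) and (6), at a uniform point $y$ we have $\Theta=1$ and $|\nabla g|^2\ge2$ with probability $1-o(1)$. We have $|g|\le1$ with probability at least $2/3$. Thus $\mathbb EJ_1\ge c$.

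By the Paley–Zygmund inequality, each of $J_0$ and $J_1$ exceeds a positive constant with probability bounded away from zero. This remains true given $\mathcal G$. The lower bounds in parts 1 and 2 follow. ∎

### 5.3 A lemma on the residuals

We return to $S=[0,1]^p$ and assume $p\ge\log n$. All the targets are bounded, which already gives the upper bound in part 2 of Theorem 1. If $k$ is smaller than a given constant, then $\rho\ge c$ and the other upper bounds are also trivial.

We may therefore assume that $k$ is large. Then $1/k\le C\rho$ and $k\le p$. Put $\delta=p^{-3}$, so that $\sqrt p\,\delta\le k^{-2}$.

We use two terms:

- A function is *regular* if its supremum norm and its Lipschitz constant are at most $C$.
- A regular function $w$ is a *residual* if $\sup|w-w^\circ|\le C\delta$ for some linear combination $w^\circ$ of the $\varphi_l$ with $l\notin\Lambda$.

For every $x$,

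$$\sum_{l\in\Lambda}\varphi_l(x)^2=\sum_{j\le k}\binom pj(M-1)^j\le p^{5k}. \tag{8}$$

Hence $\mathbb E|\hat\theta-\theta(P)|^2\le2p^{5k}/n$. Outside an event of probability at most $2p^{-k}$, we therefore have $|\hat\theta-\theta(P)|\le p^{-3k}$, and so

$$|\theta(\hat P)-\theta(P)|\le3p^{-3k}. \tag{9}$$

The exceptional event contributes at most $C/k$ to the risks. We assume (9) from now on.

Let $\hat f$ be the density of $X$ under $\hat P$. Then

$$w_1=\hat\mu\hat f-\mu f\qquad\text{and}\qquad w_2=\hat f-f$$

are residuals. To see this, let $w$ be either of them, and let $\bar w$ be its average over each of the $M^p$ cells. We have $\sup|w-\bar w|\le C\sqrt p/M\le C\delta$. By (8), (9) and the Cauchy–Schwarz inequality, $\sup|\Pi_{\le k}\bar w|\le3p^{-k/2}\le C\delta$. So we may take $w^\circ=\Pi_{>k}\bar w$.

The estimation error can be written as

$$\Delta:=\hat\mu-\mu=b_1w_1+b_2w_2,\qquad b_1=1/f,\quad b_2=-\hat\mu/f, \tag{10}$$

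where $b_1$ and $b_2$ are regular.

Every residual satisfies $\|\Pi_{\le k}w\|\le C\delta$. By (1), it follows that

$$\|w\|\le\frac C{\sqrt k},\qquad|\langle u,w\rangle|\le\frac Ck\big(\mathcal E(u)^{1/2}+\|u\|\big)\quad\text{for all }u\in L^2. \tag{11}$$

Fixing one coordinate removes at most one nonconstant factor from each $\varphi_l$. Thus $\|\Pi_{<k}w^{i,y}\|\le C\delta$, and (11) also holds on every slice.

We also need a smoothing operator. Extend a regular function $u$ by reflection to a function of period $2$ in each variable. With $Z$ now a standard normal vector, put

$$Hu(x)=\mathbb E\,u(x+\sqrt\tau Z),\qquad\tau=\frac{\log k}k.$$

The function $Hu$ is smooth and regular. Its cosine coefficients are $e^{-\pi^2\tau|l|^2/2}u_l$. Since $\pi^2/4>2$, for regular $u$ and $\tilde u$ we get

$$\|\Pi_{>k/2}Hu\|+\|\nabla\Pi_{>k/2}Hu\|\le Ck^{-2},\qquad|\langle u-Hu,\tilde u\rangle|\le C\tau. \tag{12}$$

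Furthermore,

$$\|u-Hu\|_{L^4}\le C\sqrt\tau. \tag{13}$$

To prove (13), take $U$ uniform on the torus and write

$$u(U+\sqrt\tau Z)-u(U)=\sqrt\tau\int_0^1Z^T\nabla u(U+\lambda\sqrt\tau Z)\,d\lambda.$$

For each $\lambda$, the point $U+\lambda\sqrt\tau Z$ is independent of $Z$. So the integrand has bounded fourth moment, and (13) follows from the inequalities of Minkowski and Jensen.

**Lemma 3.** *Let $b$ be regular and let $w$ be a residual.*

*(a) $\|\Pi_1(bw)\|\le C/k$.*

*(b) For all $i$ and $y$,*
$$\Big|\int(bw)^{i,y}-\int(bw)^{i,0}\Big|\le C\sqrt{y/k}\,\big(\|\partial_ib\|+\|\partial_iw\|\big)+C\delta.$$

*(c) $\|\Pi_{\le k/2}(bw)\|\le C\tau$.*

*(d) Let $\Phi(x)=(\Phi_i(x_i))_{i\le p}$, where each $\Phi_i:[0,1]\to[0,1]$ is continuous and piecewise linear, with slopes in $[\frac12,2]$. Put $\gamma_i^2=\int_0^1(1/\Phi_i')-1$. If $\sum_i\gamma_i^2\le k/20$, then $|\langle b,w\circ\Phi\rangle|\le C/k$.*

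**Proof.** (a) Let $u=\sum_iu_i(x_i)$, with centred $u_i$ and $\|u\|=1$. The function $u-u_i$ does not depend on $x_i$. The Poincaré inequality in $x_i$ therefore gives

$$\|(I-E_i)(ub)\|\le\|u_ib\|+\|(u-u_i)\partial_ib\|\le C\|u_i\|+\|u\,\partial_ib\|.$$

Summing the squares yields $\mathcal E(ub)\le C$. Now apply (11) to $\langle ub,w\rangle$ and take the supremum over $u$.

(b) The difference equals

$$\langle b^{i,y}-b^{i,0},w^{i,y}\rangle+\langle b^{i,0},w^{i,y}-w^{i,0}\rangle.$$

We have $\|b^{i,y}-b^{i,0}\|\le\sqrt y\,\|\partial_ib\|$, and likewise for $w$. For the first term, use $\|w^{i,y}\|\le C/\sqrt k$. For the second, split $b^{i,0}$ at order $k$. Its part of order less than $k$ contributes at most $C\delta$, and the remaining part has norm at most $C/\sqrt k$.

(c) By (12), $\|Hw\|\le Ck^{-2}$. Since $Hw$ is bounded, $\|Hw\|_{L^4}\le C/k$. Then (13) gives $\|w\|_{L^4}\le C\sqrt\tau$. Write

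$$bw=(b-Hb)w+(\Pi_{>k/2}Hb)w+(\Pi_{\le k/2}Hb)(w-w^\circ)+(\Pi_{\le k/2}Hb)w^\circ.$$

The first three terms have norms at most $C\tau$, $Ck^{-2}$ and $C\delta$. The last is annihilated by $\Pi_{\le k/2}$, because a product of two functions of order at most $k/2$ is orthogonal to $w^\circ$.

(d) Let $\nu_i$ be the density of the image of Lebesgue measure under $\Phi_i$. Then $\nu_i\le2$ and $\|\nu_i-1\|=\gamma_i$. Put $T_\lambda=\sum_j\lambda^j\Pi_j$, which is a tensor product of one-dimensional operators.

In one dimension, write $u=u_0+u_1$, with $u_0$ constant and $u_1$ centred. The function $(T_2u)\circ\Phi_i$ has mean at most $|u_0|+2\gamma_i\|u_1\|$ in absolute value, and variance at most $8\|u_1\|^2$. By the Cauchy–Schwarz inequality,

$$\|T_{1/4}((T_2u)\circ\Phi_i)\|^2\le(|u_0|+2\gamma_i\|u_1\|)^2+\tfrac12\|u_1\|^2\le(1+8\gamma_i^2)\|u\|^2.$$

Operator norms on Hilbert spaces multiply under tensor products. So the map $u\mapsto T_{1/4}((T_2u)\circ\Phi)$ has norm at most $\exp(4\sum_i\gamma_i^2)\le e^{k/5}$. Applying it to $T_{1/2}w^\circ$ gives

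$$\|\Pi_{\le k/4}(w^\circ\circ\Phi)\|\le4^{k/4}e^{k/5}2^{-k}\|w^\circ\|\le Ce^{-k/8}.$$

Since $\sup|w-w^\circ|\le C\delta$, we obtain $\|\Pi_{\le k/4}(w\circ\Phi)\|\le C/k$. Both $b$ and $w\circ\Phi$ are regular. By (1), their parts of order greater than $k/4$ have inner product at most $C/k$ in absolute value. ∎

### 5.4 Proof of the upper bounds

By (10) and (11), $\|\Delta\|\le C/\sqrt k$. This completes part 1 of Theorem 1.

For a unit vector $v$,

$$v^T(\hat\beta-\beta)=\langle\partial_v\hat\mu,w_2\rangle+\langle f,\partial_v\Delta\rangle.$$

Since $s\ge2$, the function $\partial_v\hat\mu$ is regular, and the first term is $O(1/k)$ by (11). It remains to bound $\langle f,\partial_v\Delta\rangle$ uniformly in $v$.

#### The case $r\ge2$

By (10), $\langle f,\partial_v\Delta\rangle$ is a sum of two expressions of the form

$$\langle f\partial_vb,w\rangle+\langle fb,\partial_vw\rangle,$$

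in which $\partial_vb$ and $\partial_vw$ are regular. The first term is $O(1/k)$ by (11). In the second, the contribution of $\Pi_{\ge k}(fb)$ is $O(1/k)$ by (1).

Let $u=\Pi_{<k}(fb)$. Integration by parts gives

$$\langle u,\partial_iw\rangle=\langle u^{i,1},w^{i,1}\rangle-\langle u^{i,0},w^{i,0}\rangle-\langle\partial_iu,w\rangle.$$

The functions $u^{i,0}$, $u^{i,1}$ and $\partial_iu$ have order less than $k$. Their norms are at most $\|u\|+\|\partial_iu\|\le C$. So each term on the right is $O(\delta)$, and $|\langle u,\partial_vw\rangle|\le C\sqrt p\,\delta\le C/k$.

Thus $|\hat\beta-\beta|\le C/k$. Only derivatives of order at most two were used, so the constants do not depend on $r$ or $s$. Theorem 1 is proved. ∎

#### The case $r=1$

Put $t=k^{-1/s}$. We may assume $t\le1/20$. We shall prove

$$|\langle f,\partial_v\Delta\rangle|\le\frac C{k\sqrt t}=Ck^{-1+1/(2s)}. \tag{14}$$

Errors of order $\tau$ can be absorbed in this bound.

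*Step 1: reduction to the faces.* Let $b=Hf$ and $V=b\Delta$. By (10), each of $\Delta$ and $V$ is a sum of two products to which Lemma 3 applies.

For any vector field $u(x)=(u_i(x_i))_{i\le p}$ with $|u|\le1$, we claim that

$$\int u^T\nabla V=\int b\,u^T\nabla\Delta+O(\tau). \tag{15}$$

The difference between the two integrals is $\langle\Delta,u^T\nabla b\rangle$. The function $u^T\nabla\Pi_{\le k/2}b$ has order at most $k/2$ and bounded norm, so it contributes $O(\tau)$ by Lemma 3(c). The remainder is $O(k^{-2})$ by (12). This proves (15).

Put $V_i(y)=\int V^{i,y}-\int V$. By (11) on slices and by Lemma 3(a),

$$\sup_{i,y}|V_i(y)|\le C/k,\qquad\sum_i\|V_i\|^2\le C/k^2. \tag{16}$$

The second bound in (12), followed by (15) with $u=v$, gives

$$\langle f,\partial_v\Delta\rangle=\sum_iv_i\big(V_i(1)-V_i(0)\big)+O(\tau).$$

The two endpoints are treated symmetrically, and $v$ can be split into its positive and negative parts. So it suffices to bound $|\sum_iv_iV_i(0)|$ when $|v|\le1$ and all $v_i\ge0$.

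The coordinates with $v_i>\sqrt t$ satisfy $\sum v_i\le t^{-1/2}$. By (16), they contribute at most $C/(k\sqrt t)$. We may therefore assume that $v_i\le\sqrt t$ for all $i$.

*Step 2: splitting the boundary layer.* For $y>0$, let $A_yV_i$ be the average of $V_i$ over $[0,y]$, and let $h_y(x)=(1-x/y)_+$. Set $A_0V_i=V_i(0)$ and $h_0=0$. Then $\int_0^1h_yV_i'=A_yV_i-V_i(0)$ for $0\le y\le1$.

Define

$$t_i=\begin{cases}1/k&\text{if }v_i\le1/(k\sqrt t),\\0&\text{otherwise,}\end{cases}\qquad u_i=v_i(h_t-h_{t_i}).$$

We have $0\le u_i(x_i)\le v_i1\{x_i\le t\}$, and

$$\sum_iv_iV_i(0)=\sum_iv_iA_tV_i-\sum_iv_i\big(A_{t_i}V_i-V_i(0)\big)-\int u^T\nabla V. \tag{17}$$

Since $|A_tV_i|\le t^{-1/2}\|V_i\|$, the first sum on the right is $O(1/(k\sqrt t))$ by (16). By Lemma 3(b) and the Cauchy–Schwarz inequality, the second is $O(1/k+\sqrt p\,\delta)=O(1/k)$.

By (15), the integral in (17) equals $\phi'(0)+O(\tau)$, where

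$$\phi(\lambda)=\int b(x)\,\Delta\big(x+\lambda u(x)\big)\,dx,\qquad0\le\lambda\le\lambda_0=\sqrt t/2.$$

*Step 3: a bound for $\phi$.* Put $\Phi_i(y)=y+\lambda u_i(y)$. The restrictions on $v_i$ give $|\lambda u_i'|\le\frac12$. Also $\Phi_i(0)\ge0$ and $\Phi_i(1)=1$. So $\Phi_i$ maps $[0,1]$ into itself, with slopes in $[\frac12,\frac32]$.

Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le\frac12$,

$$\gamma_i^2\le\lambda u_i(0)+2\lambda^2\|u_i'\|^2.$$

There are two cases:

- If $t_i=1/k$, then $u_i(0)=0$ and $\|u_i'\|^2=v_i^2(k-1/t)$.
- If $t_i=0$, then $u_i(0)=v_i\le k\sqrt t\,v_i^2$ and $\|u_i'\|^2=v_i^2/t\le kv_i^2$.

In both cases $\gamma_i^2\le ktv_i^2$, so $\sum_i\gamma_i^2\le k/20$. Apply Lemma 3(d) to the residuals $w_j$ and the regular functions $b\cdot(b_j\circ\Phi)$, for $j=1,2$. This yields

$$\sup_{[0,\lambda_0]}|\phi|\le C/k.$$

*Step 4: interpolation.* Because $v_i^2\le t$,

$$\int e^{|u|^2/t}\le\prod_i\big(1+t(e^{v_i^2/t}-1)\big)\le\prod_i(1+2v_i^2)\le e^2.$$

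Hence $|\phi^{(s)}|\le[\Delta]_s\int|u|^s\le Ct^{s/2}$.

Taylor's formula and the equivalence of norms on polynomials of degree less than $s$ give the Landau–Kolmogorov inequality

$$|\phi'(0)|\le C\big(\lambda_0^{-1}\sup|\phi|+\lambda_0^{s-1}\sup|\phi^{(s)}|\big).$$

The right side is at most $C(k^{-1}+t^s)/\sqrt t$, and $t^s=1/k$. Together with (17), this proves (14), and Theorem 2 follows. ∎

## References

[1] T. Ahmad, F. Portier, and G. Stupfler. Logistic lasso regression with nearest neighbors for gradient-based dimension reduction. arXiv:2407.08485, 2024.

[2] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

[3] X. Chen and W. Y. Gao. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, 2025.

[4] A. Crisanti and H.-J. Sommers. The spherical p-spin interaction spin glass model: the statics. *Z. Phys. B*, 87:341–354, 1992.

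[5] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9:586–596, 1981.

[6] W. Härdle and T. M. Stoker. Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.*, 84:986–995, 1989.

[7] A. Hinrichs, E. Novak, M. Ullrich, and H. Woźniakowski. The curse of dimensionality for numerical integration of smooth functions II. *J. Complexity*, 30:117–143, 2014.

[8] M. Hristache, A. Juditsky, and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Ann. Statist.*, 29:595–623, 2001.

[9] J.-P. Kahane. *Some Random Series of Functions. 2nd ed.* Cambridge University Press, 1985.

[10] S. Lambert-Lacroix and J. Peyre. Local likelihood regression in generalized linear single-index models with applications to microarray data. Technical Report 0563, IAP Statistics Network, 2005.

[11] D. J. McDonald. Minimax density estimation for growing dimension. arXiv:1702.08895, 2017.

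[12] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321, 2009.

[13] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces.* World Scientific, 1993.

[14] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053, 1982.

[15] Y. Yang and S. T. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.*, 43:652–674, 2015.

[16] P. Yu. A note on average derivative estimation. Working paper, University of Auckland, 2014.
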